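\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\Span}{span}

\title[Identifying Gaussian mixtures using the chain rule]{Identifying Gaussian mixtures from $3k$ moments using the chain rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The method of moments can recover a distribution only if enough moments are used to single out its parameters. Lindberg, Am\'endola and Rodriguez showed that $3k+2$ moments suffice for a generic mixture of $k$ univariate Gaussians, using several classification and identifiability theorems from projective geometry. We give a short, self-contained proof based on the chain rule and linear algebra. It needs only $3k$ moments, which is the number conjectured by Am\'endola, Faug\`ere and Sturmfels.

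\medskip
\noindent\textbf{Key words:} Gaussian mixture models, method of moments, rational identifiability
\end{abstract}

\maketitle

\section{Introduction}

One of the oldest ways to fit a statistical model is to choose parameters whose moments match those of the data. Pearson \cite{Pearson} introduced this method for Gaussian mixtures. A \emph{Gaussian $k$-mixture} is a distribution $\sum_{\ell=1}^k\lambda_\ell\,\mathcal N(\mu_\ell,\sigma_\ell^2)$ on the real line, with positive weights $\lambda_\ell$ summing to one. Its moments $m_1,m_2,\dots$ are polynomials in $3k-1$ free parameters, and they do not change when the components are relabeled.

\begin{problem}\label{prob}
For which $d$ do the moments $m_1,\dots,m_d$ of a generic Gaussian $k$-mixture determine its parameters up to relabeling, among all complex solutions of the moment equations?
\end{problem}

For $k=2$, Lazard \cite{Lazard} showed that six moments suffice. Am\'endola, Faug\`ere and Sturmfels conjectured that $d=3k$ works for every $k$ \cite[Conjecture~15]{AFS}. Am\'endola, Ranestad and Sturmfels \cite{ARS} then proved that $3k-1$ moments leave finitely many solutions. The main theorem of Lindberg, Am\'endola and Rodriguez \cite[Section~3]{LAR} is that $3k+2$ moments leave only one. Their strategy was later applied to gamma and inverse Gaussian mixtures in \cite{HRSY}, where the bound $3k$ is listed as open.

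The proof in \cite{LAR} has three substantial inputs. The first is the identifiability criterion of Massarenti and Mella \cite[Theorem~1.5]{MM}. The second is the theorem of \cite{ARS}, applied with $k+1$ components. That theorem rests on Terracini's classification of defective surfaces and on intersection theory on an iterated blow-up of the plane. The third is the classification of surfaces with degenerate Gauss map, combined with the singular locus of the Gaussian moment surface.

\subsection{Contributions}
We prove the theorem of \cite{LAR} without any of these inputs. The result, Theorem~\ref{thm:main}, holds for every $d\ge 3k$, so it also proves the rational identifiability statement conjectured in \cite{AFS}.

The moments $m_0,\dots,m_{3k}$ satisfy a polynomial relation. Differentiating this relation twice shows that the moments determine the linear span of the $k$ components (Lemma~\ref{lem:span}). A first order differential operator shows that this span contains no other Gaussian (Lemma~\ref{lem:noother}). Both steps depend on a single linear independence statement, which is checked by setting the variances to zero (Lemma~\ref{lem:basis}).

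Besides calculus and linear algebra, we use two textbook facts. Any $n+1$ polynomials in $n$ variables are algebraically dependent. A solution of a linear differential equation of order $n$ with constant coefficients is determined by its first $n$ Taylor coefficients. The earlier ideas behind the argument are credited in Remark~\ref{rem:credit}.

\section{Preliminaries}

Throughout, $k\ge1$ is fixed and $[k]=\{1,\dots,k\}$.

\subsection{The moment map}
We store moments as truncated generating functions in the algebra
\[
A=\CC[t]/(t^{3k+1}),\qquad \dim_\CC A=3k+1 .
\]
Put $v_\ell=\sigma_\ell^2/2$ and let $\theta=(\lambda_\ell,\mu_\ell,v_\ell)_{\ell\in[k]}$ range over $\CC^{3k}$. For now the weights need not sum to one. The moment generating function of the $\ell$th component is
\[
G_\ell=G_\ell(\theta)=\exp(\mu_\ell t+v_\ell t^2)\in A .
\]
The \emph{moment map} is the polynomial map
\begin{equation}\label{eq:phi}
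\phi:\CC^{3k}\to A,\qquad
\phi(\theta)=\sum_{\ell=1}^k\lambda_\ell G_\ell=\sum_{i=0}^{3k}m_i(\theta)\,\frac{t^i}{i!}.
\end{equation}
Its partial derivatives, which we denote by subscripts, are
\begin{equation}\label{eq:partials}
\phi_{\lambda_\ell}=G_\ell,\qquad
\phi_{\mu_\ell}=\lambda_\ell\, tG_\ell,\qquad
\phi_{v_\ell}=\lambda_\ell\, t^2G_\ell .
\end{equation}

\subsection{Genericity}
The complex parameter space of the model is the hyperplane $\Theta\subset\CC^{3k}$ on which $m_0=\lambda_1+\dots+\lambda_k$ equals $1$. A \emph{relabeling} of $\theta$ is a point obtained by permuting the triples $(\lambda_\ell,\mu_\ell,v_\ell)$.

\begin{defn}\label{def:rational}
Gaussian $k$-mixtures are \emph{rationally identifiable} from $m_1,\dots,m_d$ if there is a proper algebraic subset $Z\subset\Theta$ with the following property. If $\theta\in\Theta\setminus Z$ and $\theta'\in\Theta$ satisfy $m_i(\theta')=m_i(\theta)$ for $1\le i\le d$, then $\theta'$ is a relabeling of $\theta$.
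\end{defn}

No genericity is required of $\theta'$. In particular, the moments are then injective on $\Theta\setminus Z$ up to relabeling, which is the formulation in \cite{LAR}. Among real parameters with positive weights and variances, $Z$ has Lebesgue measure zero.

\section{Rational identifiability from \texorpdfstring{$3k$}{3k} moments}

We first construct the exceptional set $Z$. For $j\in[k]$, consider the $3k+1$ elements
\begin{equation}\label{eq:basis}
G_\ell,\ tG_\ell,\ t^2G_\ell\quad(\ell\in[k])\qquad\text{and}\qquad t^3G_j
\end{equation}
of $A$. Let $D_j$ be their determinant with respect to the basis $1,t,\dots,t^{3k}$. It is a polynomial in the $\mu_\ell$ and $v_\ell$.

\begin{lem}\label{lem:basis}
None of the polynomials $D_j$ is identically zero.
\end{lem}

\begin{proof}
Take $v_1=\dots=v_k=0$ and distinct $\mu_1,\dots,\mu_k$, so that $G_\ell=e^{\mu_\ell t}$. Before truncation, the functions \eqref{eq:basis} are the standard basis of solutions of
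\[
\Big(\frac{d}{dt}-\mu_j\Big)\prod_{\ell=1}^k\Big(\frac{d}{dt}-\mu_\ell\Big)^3y=0 .
\]
This equation has order $3k+1$, so a solution that vanishes modulo $t^{3k+1}$ is zero. Hence the functions remain linearly independent in $A$.
\end{proof}

The $3k+1$ coordinates of $\phi$ are polynomials in $3k$ variables. Hence there is a nonzero polynomial function $F$ on $A$ with
\begin{equation}\label{eq:relation}
F\circ\phi=0 .
\end{equation}
Since $\phi$ is linear in the weights, each homogeneous part of $F$ also satisfies \eqref{eq:relation}. Fix a nonzero homogeneous solution $F$ of least degree. It is not constant, so it has a nonzero partial derivative $P$. By minimality of the degree, $P\circ\phi$ is not identically zero. Together with Lemma~\ref{lem:basis}, this shows that
\begin{equation}\label{eq:Delta}
\Delta=\lambda_1\cdots\lambda_k\cdot D_1\cdots D_k\cdot(P\circ\phi)
\end{equation}
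is a nonzero polynomial on $\CC^{3k}$. It is homogeneous in the weights, so a point with $\Delta\ne0$ and $\sum_\ell\lambda_\ell\ne0$ can be moved into $\Theta$ by rescaling the weights while keeping $\Delta\neq0$. Therefore
\[
Z=\{\theta\in\Theta:\Delta(\theta)=0\}
\]
is a proper algebraic subset of $\Theta$.

For $m\in A$, let $L_m$ be the differential of $F$ at $m$, a linear form on $A$. Let $H_m$ be the Hessian of $F$ at $m$, a symmetric bilinear form on $A$. Define
\[
K_m=\{a\in\ker L_m:\ H_m(a,b)=0\text{ for all }b\in\ker L_m\}.
\]
This subspace depends only on $m$, and not on any way of writing $m$ as a mixture.

\begin{lem}\label{lem:span}
If $\Delta(\theta)\ne0$ and $m=\phi(\theta)$, then $L_m\ne0$ and
\[
K_m=\Span(G_1,\dots,G_k).
\]
\end{lem}

\begin{proof}
Write $L=L_m$ and $H=H_m$. We have $L\neq0$ because $P(m)\ne0$. Differentiating \eqref{eq:relation} once and then twice gives
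\begin{equation}\label{eq:chain}
L(\phi_x)=0,\qquad H(\phi_x,\phi_y)=-L(\phi_{xy})
\end{equation}
for any coordinates $x,y$ of $\theta$.

Since $\Delta(\theta)\ne0$, the $3k$ vectors \eqref{eq:partials} are linearly independent. By the first identity in \eqref{eq:chain}, they form a basis of the hyperplane $\ker L$. Since $D_\ell(\theta)\ne0$, the vector $t^3G_\ell$ is not in their span. Thus, for every $\ell\in[k]$,
\begin{equation}\label{eq:values}
L(G_\ell)=L(tG_\ell)=L(t^2G_\ell)=0,\qquad L(t^3G_\ell)\ne0 .
\end{equation}

The second identity in \eqref{eq:chain} gives the matrix of $H$ on $\ker L$ in the basis \eqref{eq:partials}. It is block diagonal, because $\phi_{xy}=0$ when $x$ and $y$ belong to different components. The second derivatives of $\phi$ in $(\lambda_\ell,\mu_\ell,v_\ell)$ are
\[
\begin{bmatrix}
0& tG_\ell& t^2G_\ell\\
tG_\ell&\lambda_\ell t^2G_\ell&\lambda_\ell t^3G_\ell\\
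t^2G_\ell&\lambda_\ell t^3G_\ell&\lambda_\ell t^4G_\ell
\end{bmatrix}.
\]
Applying $-L$ and using \eqref{eq:values}, we find that the $\ell$th block is
\begin{equation}\label{eq:block}
-\lambda_\ell
\begin{bmatrix}
0&0&0\\
0&0&L(t^3G_\ell)\\
0&L(t^3G_\ell)&L(t^4G_\ell)
\end{bmatrix}.
\end{equation}
Its lower right $2\times2$ minor is $-\lambda_\ell^2L(t^3G_\ell)^2\ne0$. So its kernel is spanned by the first basis vector $\phi_{\lambda_\ell}=G_\ell$. The space $K_m$ is the sum of these $k$ kernels.
\end{proof}

\begin{example}
For $k=1$ we may take $F=m_0^2m_3-3m_0m_1m_2+2m_1^3$. In the coordinates $(m_0,m_1,m_2,m_3)$, the standard Gaussian has
\[
G_1=(1,0,1,0),\qquad tG_1=(0,1,0,3),\qquad t^2G_1=(0,0,2,0).
\]
At $m=G_1$, these vectors span the kernel of $L_m=(0,-3,0,1)$. Up to symmetry, the only nonzero pairing among them is $H_m(tG_1,t^2G_1)=-6$. Hence $K_m=\CC\, G_1$.
\end{example}

It remains to pick out the components from their span.

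\begin{lem}\label{lem:noother}
Let $\Delta(\theta)\ne0$ and $\mu,v\in\CC$. If $G=\exp(\mu t+vt^2)\in A$ lies in $\Span(G_1,\dots,G_k)$, then $(\mu,v)=(\mu_\ell,v_\ell)$ for some $\ell\in[k]$.
\end{lem}

\begin{proof}
Write $G=\sum_\ell c_\ell G_\ell$. The operator $t\frac{d}{dt}-\mu t-2vt^2$ preserves the ideal $(t^{3k+1})$, so it acts on $A$. It annihilates $G$, and therefore
\[
0=\sum_{\ell=1}^k c_\ell\big((\mu_\ell-\mu)\,tG_\ell+2(v_\ell-v)\,t^2G_\ell\big).
\]
The vectors $tG_\ell,t^2G_\ell$ are linearly independent because $D_1(\theta)\neq0$. So $c_\ell(\mu_\ell-\mu)=c_\ell(v_\ell-v)=0$ for all $\ell$. Some $c_\ell$ is nonzero because $G\ne0$.
\end{proof}

\begin{thm}\label{thm:main}
For every $k\ge1$ and every $d\ge3k$, Gaussian $k$-mixtures are rationally identifiable from $m_1,\dots,m_d$. In particular, this holds for $d=3k+2$.
\end{thm}

\begin{proof}
Let $\theta\in\Theta\setminus Z$, and let $\theta'\in\Theta$ have the same first $d$ moments. Then $\phi(\theta')=\phi(\theta)$. Call this element $m$.

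We claim that $G_\ell(\theta')\in K_m$ for every $\ell$, even if $\Delta(\theta')=0$. Fix $a,b\in A$. For a variable point $\eta\in\CC^{3k}$, write $L=L_{\phi(\eta)}$ and $H=H_{\phi(\eta)}$. The vector $L(a)b-L(b)a$ lies in $\ker L$. So Lemma~\ref{lem:span} gives
\begin{equation}\label{eq:closed}
L\big(G_\ell(\eta)\big)=0,\qquad H\big(G_\ell(\eta),\,L(a)b-L(b)a\big)=0
\end{equation}
whenever $\Delta(\eta)\ne0$. These points are dense and both expressions are polynomials in $\eta$, so \eqref{eq:closed} holds for all $\eta$. Now take $\eta=\theta'$, so that $L=L_m$ and $H=H_m$. By Lemma~\ref{lem:span} applied to $\theta$, we have $L_m\ne0$. Choosing $a$ with $L_m(a)=1$ and letting $b$ range over $\ker L_m$ proves the claim.

By Lemmas~\ref{lem:span} and~\ref{lem:noother} applied to $\theta$, there is now a map $\pi:[k]\to[k]$ with $(\mu'_\ell,v'_\ell)=(\mu_{\pi(\ell)},v_{\pi(\ell)})$ for all $\ell$. Comparing coefficients of the independent vectors $G_j(\theta)$ in $\phi(\theta)=\phi(\theta')$ gives
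\[
\lambda_j=\sum_{\ell:\ \pi(\ell)=j}\lambda'_\ell\qquad(j\in[k]).
\]
Every $\lambda_j$ is nonzero, so $\pi$ is onto. Hence $\pi$ is a permutation and $\lambda'_\ell=\lambda_{\pi(\ell)}$. That is, $\theta'$ is a relabeling of $\theta$.
\end{proof}

\begin{rem}\label{rem:credit}
The proof invokes no theorem on secant varieties, but its plan comes from that subject. The principle that a nondegenerate tangent hyperplane forces a unique decomposition is due to Chiantini and Ciliberto \cite{CC02,CC06}. Chiantini, Ottaviani and Vannieuwenhoven turned it into a Hessian test for tensors \cite[Proposition~2.4]{COV}. The first identity in \eqref{eq:chain} is the computation behind Terracini's lemma. The space $K_m$ is the kernel of the second fundamental form of the hypersurface $F=0$, a classical object \cite{GH}. Lemma~\ref{lem:noother} takes the place of the trisecant lemma, and its operator encodes the usual recursion for Gaussian moments. The zero variance specialization is discussed in \cite{AFS}. At that specialization $D_j$ is, up to a constant, a confluent Vandermonde determinant, and the functions \eqref{eq:basis} generate moments of local Dirac mixtures \cite{GW}.

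What is added here, besides the direct argument, is the observation that zero variances already verify the second order condition in degree $3k$. The reason is the heat equation $\partial_\mu^2G=\partial_vG$, known in statistics as a cause of slow estimation rates \cite{HN}. It produces the central zero in \eqref{eq:block}, which reduces the Hessian condition to linear independence.
\end{rem}

\subsection{Outlook}
The bound $3k$ cannot be lowered for $k=2$ or $k=3$, where $3k-1$ generic moments give $9$ and $225$ complex solutions up to relabeling \cite[Section~4]{AFS}. Genericity also cannot be dropped. Every real mixture is determined among real mixtures by $4k-2$ moments \cite{KMV}, and that number is needed in the worst case \cite[Corollary~6]{Minimax}.

The proof uses only the existence of $F$, and it does not give a practical recovery algorithm. Already for $k=2$ this polynomial has degree $39$ and $31154$ terms \cite[Theorem~1]{AFS}. It would be useful to compute $K_m$ from the moments without knowing $F$.

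\end{document}
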